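# Extreme trajectories of monitored Haar-random quantum dots

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the full set of quantum trajectories of one realization of a monitored circuit. The circuit acts on $L\gg1$ maximally mixed qubits, alternating independent global Haar-random unitaries with projective measurements of a fixed fraction $0<p<1$ of the qubits. Let $M=2^{(1-p)L}$ and $D=2^{pL}$. Typical trajectories purify in a time of order $M$. We prove that the first trajectory purifies at a sharp and much earlier time, $t_*=\log M\sqrt{M/(8\log D)}$. For $1\ll t\le(1-\epsilon)t_*$, with high probability, all trajectories have asymptotically the same von Neumann entropy and Born probability. At the other extreme, some trajectories never purify. The largest Rényi entropy of positive order at time $t$ is $\log(M/t+k_*)+O(1)$ with high probability, where $k_*=(24M\log D)^{1/3}$, and the largest value that recurs forever along one trajectory is $\log k_*+o(1)$. We also determine asymptotically which leading Lyapunov exponents occur along trajectories.

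## I. Introduction

Repeated measurement drives a mixed quantum state towards a pure one, and scrambling between measurements can make this process exponentially slow [1]. The simplest setting for this competition is the monitored Haar-random quantum dot [2–4]. Bulchandani, Sondhi and Chalker [4] found its Lyapunov spectrum, its purification time $\tau_{\rm P}\sim M$ and its distribution of Born probabilities by following a fixed measurement record through a random circuit. They argued that trajectories are statistically alike for $t\ll\tau_{\rm P}$.

Later work obtained scaling functions for the entropy, with and without Born weights [5–7], and extended them to real and Clifford circuits [8,9]. There are also general theorems showing that, in the absence of dark subspaces, trajectories purify with Born probability one [10–12]. All of these results concern typical trajectories or averages.

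A given circuit has exponentially many records, however, and in this model every finite record can occur. This raises a question that to our knowledge has not been asked: **how different can two trajectories of the same circuit be?** In particular, when does the first trajectory purify, and does the last one purify at all?

We answer these questions for Model II of Ref. [4], at fixed $0<p<1$ and large $L$, starting from the maximally mixed state. Up to logarithms, the first trajectory purifies at time $\tau_{\rm P}^{1/2}$. The largest entropy follows the typical law $\log(M/t)$, within a constant, until time $\tau_{\rm P}^{2/3}$ and then stops decreasing. To leading order, its plateau is one third of the entropy $\log M$ left by the first measurement layer.

These exponents come from the linear Lyapunov spectrum of Ref. [4]. The leading Lyapunov exponents of the squared singular values have spacing $1/M$, and their increments have variance $1/M$. The probability that $k$ of them stay together should therefore decay at a rate $k^3/24M$. The number of records grows at a rate $\log D$, and the two rates balance at $k=k_*$.

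Counting of this kind is familiar from branching random walks [13,14]. Here it gives only upper bounds, because all branches share the same unitaries. For the lower bounds we construct records one outcome at a time. This is in the spirit of online matrix balancing [15,16], and one of our constructions adapts the barrier method of Ref. [17]. The set of attainable Lyapunov spectra is a random, time-dependent analogue of the joint spectrum of Breuillard and Sert [18].

Section II defines the model and determines the attainable Lyapunov exponents (Theorem 1). Section III treats entropies in order of increasing time: the first purification (Theorem 2), the plateau (Theorem 3), and the sharp constant at infinite time (Theorem 4).

## II. Kraus operators of a single circuit

### A. Model and notation

Fix a rational $0<p<1$ and let $L\to\infty$ with $pL$ an integer. Put $N=2^L=MD$. Measuring $pL$ qubits defines projectors $P_1,\dots,P_D$ of rank $M$. A *circuit* is a sequence $U_0,U_1,\dots$ of independent Haar-random elements of $U(N)$, and $\mathbb P$ and $\mathbb E$ refer to this randomness. A *record* is any sequence $\mathbf m=(m_0,m_1,\dots)$ of outcomes. We write

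$$K_{\mathbf m}(t)=P_{m_t}U_t\cdots P_{m_0}U_0,\qquad X(t)=D^tK_{\mathbf m}(t)K_{\mathbf m}(t)^\dagger ,$$

and regard $X(t)$ as an operator on the range of $P_{m_t}$. Thus $X(0)=1$, and the eigenvalues $x_1\ge\dots\ge x_M$ of $X(t)$ are almost surely positive. The trajectory state and its Born probability are

$$\rho_{\mathbf m}(t)=\frac{X(t)}{\operatorname{tr}X(t)},\qquad p_t(\mathbf m)=D^{-t-1}\,\frac{\operatorname{tr}X(t)}{M}.\tag{1}$$

We denote the Rényi entropies of $\rho_{\mathbf m}(t)$ by $S^{(\alpha)}_{\mathbf m}(t)$, where $0<\alpha\le\infty$, and put $S=S^{(1)}$. They are non-increasing in $\alpha$. The Lyapunov exponents of a record, when they exist, are $\Lambda_j=\lim t^{-1}\log x_j(t)$. These equal $2\lambda_j+\log D$ in the notation of Ref. [4].

The relevant scales are

$$r=\sqrt{\frac{2\log D}{M}},\qquad t_*=\frac{\log M}{2r},\qquad k_*=(24M\log D)^{1/3},\qquad\text{so that}\quad r=\frac{k_*^{3/2}}{\sqrt{12}\,M}.\tag{2}$$

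We also set $\tau^{-1}=M^{-1}-N^{-1}$, so that $M\le\tau\le2M$ and $\tau/M\to1$. Constants $C,c>0$ are independent of $L$ and $t$. They may depend on $p$ and on other fixed parameters such as $\alpha$ and $\epsilon$. Throughout, $L$ is sufficiently large. Note that $\log N$, $\log M$ and $\log D$ are proportional to one another.

### B. Mapping to triangular and Ginibre matrices

Call a record *causal* if $m_t$ depends only on $U_0,\dots,U_t$ and on independent coin tosses. Fixed records are a special case. Along a causal record, let $F$ be an $N\times M$ isometry onto the range of $P_{m_t}$, determined by the past. Then $V=U_{t+1}F$ is a Haar-random isometry independent of the past. Define

$$W_m=DV^\dagger P_mV,\qquad H_m=W_m-1,\qquad \xi_j(m)=\log\frac{\det W_m^{[j]}}{\det W_m^{[j-1]}},$$

where $W^{[j]}$ is the leading $j\times j$ block. If the next outcome is $m$, then $X(t+1)$ has the spectrum of $X^{1/2}W_mX^{1/2}$, with $X=X(t)$ written in the basis $F$.

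As usual for isotropic products [19,20], we can propagate the basis by Gram–Schmidt orthogonalization, $\sqrt D\,P_mV=F'T$. Here $T$ is upper triangular, $T^\dagger T=W_m$ and $T_{jj}^2=e^{\xi_j(m)}$. In these bases

$$X(t)=\mathcal T_t\mathcal T_t^\dagger,\qquad \mathcal T_t=T_t\cdots T_1 .$$

Split $V=(V_1,V_2)$ after $k$ columns, and let $T_\perp$ be the lower right $(M-k)\times(M-k)$ block of $T$. Then $T_\perp^\dagger T_\perp=DV_2^\dagger\Pi V_2$, where $\Pi$ projects onto the $(M-k)$-dimensional space $\operatorname{ran}P_m\cap(\operatorname{ran}V_1)^\perp$. Given $V_1$, the matrix $V_2$ is a Haar isometry into $(\operatorname{ran}V_1)^\perp$. Hence, if $m$ is chosen without looking at $V_2$, the law of $T_\perp$ is unaffected, and

$$\mathbb E[T_\perp^\dagger T_\perp\,|\,V_1]=D\,\frac{M-k}{N-k}\le e^{-k/\tau}.\tag{3}$$

The same observation shows that, for fixed $m$, the variables $e^{\xi_j(m)}/D$ are independent with laws $\mathrm{Beta}(M-j+1,N-M)$. The means of the $\xi_j$ are the typical exponents [4,20],

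$$\bar\Lambda_j=\psi(M-j+1)-\psi(N-j+1)+\log D,$$

where $\psi$ is the digamma function. They satisfy

$$-\frac1M\le\bar\Lambda_1\le0,\qquad \bar\Lambda_j-\bar\Lambda_{j+1}=\frac1{M-j}-\frac1{N-j}.\tag{4}$$

For a fixed record, $Y=\mathcal T_t^\dagger\mathcal T_t$ has a unitarily invariant law. Thus

$$Y=\Omega^\dagger\operatorname{diag}(x)\,\Omega,\qquad \log\det Y^{[j]}=\sum_{s\le t}\sum_{i\le j}\xi_i^{(s)},\tag{5}$$

where $\Omega\in U(M)$ is Haar-random and independent of $x$, and the $\xi^{(s)}$ are independent copies of $\xi(1)$.

Finally, we need the joint law for different outcomes. Let $Z$ be an $N\times M$ matrix of independent centred complex Gaussians of variance $1/N$, and obtain $V$ from the QR decomposition of $Z$. Then

$$\det(Z^\dagger P_mZ)^{[j]}=\det(V^\dagger P_mV)^{[j]}\,\det(Z^\dagger Z)^{[j]}.$$

The blocks $P_mZ$ are independent Ginibre matrices, so

$$\xi_j(m)=\log\gamma_j(m)+(\text{a term that is the same for all }m),\tag{6}$$

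where the $\gamma_j(m)\sim\mathrm{Gamma}(M-j+1)$ are independent over both $j$ and $m$.

### C. The extreme outcome of one layer

Choosing the best of the $D$ outcomes displaces $\xi$ by a distance $r$ in any prescribed direction.

**Lemma 1.** *Let $k=o(M)$, and restrict $\xi$ and $\bar\Lambda$ to their first $k$ components. Uniformly over unit vectors $a\in\mathbb R^k$, the variable $\max_m\langle a,\xi(m)-\bar\Lambda\rangle$ has mean $(1+o(1))r$ and second moment $O(r^2)$.*

*Proof.* The second derivative of $\log\mathbb Ee^{b\xi_j}$ is $\psi'(M-j+1+b)-\psi'(N-j+1+b)$. This equals $(1+o(1))/M$ when $j,|b|=o(M)$. Hence $\eta(m)=\langle a,\xi(m)-\bar\Lambda\rangle$ satisfies

$$\mathbb E\,e^{\theta Mr\eta(m)}=D^{\theta^2+o(1)}\qquad\text{for each fixed }\theta\in\mathbb R.\tag{7}$$

Since $Mr^2=2\log D$, taking $\theta=\pm1$ gives $\mathbb P(\max_m|\eta(m)|>sr)\le D^{2-2s+o(1)}$ for all $s>0$. This proves both upper bounds.

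For the lower bound, Eq. (6) lets us replace $\xi_j(m)-\bar\Lambda_j$ by the centred variable $\log\gamma_j(m)-\mathbb E\log\gamma_j(m)$ without changing the mean of the maximum. The new $\eta(m)$ are i.i.d. and still obey Eq. (7). By the Gärtner–Ellis theorem [21], Eq. (7) implies $\mathbb P(\eta(m)>sr)=D^{-s^2+o(1)}$ for fixed $s>0$. Independence then gives, for fixed $0<\epsilon<1$,

$$\mathbb P\big(\max_m\eta(m)\le(1-\epsilon)r\big)\le\exp(-D^{\epsilon}).\tag{8}$$

On this exceptional event we use $\max_m\eta(m)\ge\eta(1)$ and Cauchy–Schwarz. The estimates are uniform in $a$ because they hold along every sequence of unit vectors. ∎

Note that Eq. (8) holds for any $D$ i.i.d. variables obeying Eq. (7).

### D. The set of Lyapunov spectra

**Theorem 1.** *Fix $0<\epsilon<1$, let $k=o(M)$, and let $L$ be large. Write $y(t)=(\log x_1,\dots,\log x_k)$ and $\bar\Lambda=(\bar\Lambda_1,\dots,\bar\Lambda_k)$.*

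*(a) For almost every circuit, in the Euclidean norm,*
$$\limsup_{t\to\infty}\,\max_{\mathbf m}\|y(t)/t-\bar\Lambda\|\le(1+\epsilon)r.$$

*(b) If $\Lambda_1\ge\dots\ge\Lambda_k\ge\bar\Lambda_{k+1}$ and $\|\Lambda-\bar\Lambda\|\le(1-\epsilon)r$, then almost every circuit has a record with exponents $\Lambda_1,\dots,\Lambda_k,\bar\Lambda_{k+1},\dots,\bar\Lambda_M$.*

*Proof.* (a) For a fixed record, Eq. (5) and the Cauchy–Binet formula give

$$|\det\Omega^{[j]}|^2\le\frac{\det Y^{[j]}}{x_1\cdots x_j}\le1 .$$

Thus, given $x$, with probability at least $1/2$ the vectors $y(t)$ and $\sum_s\xi^{(s)}$ are within a distance depending only on $L$. Chernoff's bound and Eq. (7) with $\theta=1$ yield

$$\mathbb P\big(\langle a,y(t)/t-\bar\Lambda\rangle>(1+\epsilon)r\big)\le C_L\,D^{-(1+\epsilon)t}$$

for every unit vector $a$, with $C_L$ independent of $t$. This remains summable in $t$ after a union bound over the $D^{t+1}$ records. The Borel–Cantelli lemma, applied to arbitrarily fine finite nets of directions, proves (a).

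(b) Consider all randomized rules that choose an outcome $m$ from $V_1$. The resulting means $\mathbb E\,\xi(m)\in\mathbb R^k$ form a convex set. By Lemma 1, its support function in each unit direction $a$ is at least $\langle a,\bar\Lambda\rangle+(1-\epsilon/2)r$. The set therefore contains the open ball of radius $(1-\epsilon/2)r$ about $\bar\Lambda$, and in particular contains $\Lambda$.

Apply the corresponding rule at every step. The $T_t$ are then i.i.d. triangular matrices with $\log\|T_t^{\pm1}\|$ integrable. The Lyapunov exponents of such a product are the mean logarithms of its diagonal entries, arranged in decreasing order [22]. Since the law of $T_\perp$ is unchanged, this gives the stated exponents. Fubini's theorem removes the coin tosses. ∎

Two consequences are worth recording. First, by Eq. (4), the distance from $\bar\Lambda$ to the line of constant vectors is

$$d_k=(1+o(1))\frac1M\sqrt{\frac{k(k^2-1)}{12}}=(1+o(1))\Big(\frac k{k_*}\Big)^{3/2}r,\qquad 1\ll k\ll M.\tag{9}$$

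The entries of the nearest constant vector exceed $\bar\Lambda_{k+1}$. Hence *the largest multiplicity of the top Lyapunov exponent over all records is almost surely $(1+o(1))k_*$*.

Second, *the supremum of $\Lambda_1-\Lambda_2$ over records is almost surely $(1+o(1))r$*, whereas the typical gap is $(1+o(1))/M$. For the lower bound, raise $\Lambda_1$ alone. For the upper bound, take $k=L$ in (a) and use $\Lambda_2\ge(k-1)^{-1}\sum_{j=2}^k\Lambda_j$.

## III. Dynamics of extreme entropies

Lyapunov exponents control singular values only up to factors $e^{o(t)}$, so they do not determine entropies. We need estimates at finite times whose failure probabilities are small enough to sum over all records.

### A. Bounds on singular values

Let $e_k$ be the $k$th elementary symmetric polynomial in $x_1,\dots,x_M$.

**Lemma 2.** *Fix a record, a time $t\ge1$ and $0<\ell\le5t\log N$. Put $n=M/t$ and $u=\sqrt{2\ell/n}$. With probability at least $1-3Me^{-\ell}$,*

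$$x_k\le9t\exp\Big(\frac u{\sqrt k}-\frac{k-1}{4n}\Big)\qquad\text{for all }k\le M,\tag{10}$$

$$\log\frac{e_k}{\binom Mk}\le-\frac{tk(k-1)}{2\tau}+u\sqrt k\qquad\text{for all }k\le M,\tag{11}$$

$$\log\frac{e_k}{\binom Mk}\ge t\sum_{i\le k}\bar\Lambda_i-u\sqrt{2k}\qquad\text{for all }k\le M/4.\tag{12}$$

*Proof.* Let $\Delta=\det Y^{[k]}$. For a positive integer $b$, the moments of the beta distribution give

$$\mathbb E\Delta^b=\prod_{i\le k,\;j\le b}\Big(\frac{1+(j-i)/M}{1+(j-i)/N}\Big)^t\le\exp\frac{tbk(b-k)}{2\tau},\tag{13}$$

because each fraction is at most $1+(j-i)/\tau$. For $k\le M/4$ and real $0<b\le M/4$, the bound $\psi'(M/2+1)\le2/M$ gives

$$\mathbb E\Delta^{-b}\le\exp\Big(-bt\sum_{i\le k}\bar\Lambda_i+\frac{kb^2}{n}\Big).$$

By Eq. (5), $e_k/\binom Mk=\mathbb E[\Delta|x]$. By Jensen's inequality, this ratio obeys the same two moment bounds. Markov's inequality with $b=\lceil\sqrt{2n\ell/k}\,\rceil$ gives Eq. (11), and with $b=\sqrt{n\ell/k}$ it gives Eq. (12). For each $k$, each fails with probability at most $e^{-\ell}$.

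For Eq. (10), note that $\Delta^b$ is the highest-weight matrix element of $Y$ in the representation of $GL(M)$ labelled by the rectangular partition $(b^k)$. Averaging over $\Omega$ and using Schur's lemma,

$$\mathbb E[\Delta^b|x]=\frac{s_{(b^k)}(x)}{s_{(b^k)}(1,\dots,1)}\ge\Big(\frac{b\,x_k}{2eM}\Big)^{bk},\qquad b\le M.$$

Here the Schur function in the numerator is at least its leading monomial. The hook-content formula [23] bounds the denominator by $(2M)^{bk}/(b!)^k$. Equation (13) now gives

$$x_k\le\frac{2eM}b\exp\Big(\frac{t(b-k)}{2\tau}+\frac\ell{bk}\Big)$$

except with probability $e^{-\ell}$. Take $b=\lceil\max(n,\sqrt{2n\ell/k})\rceil$ and use $2e^{3/2}<9$. ∎

These inequalities determine the bulk of the spectrum, by the following deterministic statement. We write $\gamma_E$ for Euler's constant.

**Lemma 3.** *Fix $0<\beta<1$. Consider any sequence of spectra, indexed by $L$, that obey Eqs. (10)–(12) with $t\to\infty$, $n\ge M^{1/4}$ and $u\le(1-\beta)\log n$. Then the measures*

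$$\mu=\frac1M\sum_ix_i\,\delta_{x_i/t}$$

*converge weakly to a probability measure $\mu_\infty$ on $(0,\infty)$ that does not depend on the sequence. Moreover, $\operatorname{tr}X/M\to1$ and $S-\log n\to1-\gamma_E$.*

*Proof.* Use Eq. (10), splitting the sum at $k=u^2$. For $\alpha=1\pm\beta$,

$$\int s^{\alpha-1}d\mu(s)=\frac1n\sum_k(x_k/t)^\alpha\le C\Big(1+\frac{u^2e^{\alpha u}}n\Big)\le C.$$

The measures therefore have bounded mass, are tight on $(0,\infty)$, and integrate $|\log s|$ uniformly.

To identify the limit, fix $z>0$ and consider

$$G(z)=\frac1n\log\det(1+zX/t)=\frac1n\log\sum_{k=0}^M(z/t)^ke_k .$$

Write $k=\kappa n$. Equation (11) and $\binom Mk\le(eM/k)^k$ give

$$\frac1n\log\big[(z/t)^ke_k\big]\le\kappa\log\frac{ez}\kappa-\frac M\tau\frac{\kappa^2}2+\frac\kappa{2n}+u\sqrt{\frac\kappa n}.$$

For fixed $\kappa$ we have $k=o(M)$, so Eqs. (4) and (12) and Stirling's formula give a matching lower bound. The sum has only $M+1=e^{o(n)}$ terms. Hence

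$$G(z)\to\max_{\kappa\ge0}\Big(\kappa\log\frac{ez}\kappa-\frac{\kappa^2}2\Big)=\omega+\frac{\omega^2}2,\qquad\text{where }\omega e^\omega=z .$$

Since $G$ is concave, its derivative also converges:

$$\int\frac{d\mu(s)}{1+zs}\to e^{-\omega}.$$

This Stieltjes transform determines $\mu_\infty$, and the limit $z\to0$ shows that its mass is one. Substituting $z=\omega e^\omega$ in the first term below, we find

$$-\int\log s\,d\mu_\infty=\int_0^\infty\Big(e^{-\omega}-\frac1{1+z}\Big)\frac{dz}z=1-\gamma_E .$$

Finally, $S=\log(n|\mu|)-|\mu|^{-1}\int\log s\,d\mu$, where $|\mu|=\operatorname{tr}X/M$ is the total mass. ∎

### B. Short times: the first trajectory to purify

The value $\log(M/t)+1-\gamma_E$ is the known entropy of a typical trajectory for $1\ll t\ll M$ [5,7]. We now find how long it describes every trajectory.

**Theorem 2.** *Fix $0<\epsilon<1$ and let $t=t(L)$. The following limits hold in probability as $L\to\infty$.*

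*(a) If $t\to\infty$ and $t\le(1-\epsilon)t_*$, then*

$$\max_{\mathbf m}\Big|S_{\mathbf m}(t)-\log\frac Mt-1+\gamma_E\Big|\to0,\qquad\max_{\mathbf m}\big|D^{t+1}p_t(\mathbf m)-1\big|\to0 .$$

*(b) If $t\ge(1+\epsilon)t_*$, there is a causal record with $S_{\mathbf m}(t)\to0$ and $D^{t+1}p_t(\mathbf m)\to\infty$.*

*Proof.* (a) Take $\ell=t\log D+3\log N$ in Lemma 2. Its bounds then hold for all $D^{t+1}$ records, except with probability $3N^{-2}$. We have

$$u=(1+o(1))rt\le\tfrac12(1-\epsilon+o(1))\log M,\qquad\log n\ge(\tfrac12-o(1))\log M .$$

Apply Lemma 3 with $\beta=\epsilon/2$ to the worst record for each $L$, and use Eq. (1).

(b) Follow a fixed record until $t_0=\lceil1/r\rceil=o(t_*)$. By (a), with probability tending to one,

$$\operatorname{tr}X(t_0)\le2M,\qquad x_1(t_0)\ge e^{-S}\operatorname{tr}X(t_0)\ge t_0/2 .$$

Restart the Gram–Schmidt construction from the ordered eigenbasis of $X(t_0)$. From then on choose the outcome that maximizes $\xi_1(m)$.

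These maxima are i.i.d. By Lemma 1 and Chebyshev's inequality, their sum up to time $t$ exceeds $\frac12(1+\epsilon/2)\log M$ with probability tending to one. Triangularity then gives

$$x_1(t)\ge X_{11}(t)\ge x_1(t_0)\,M^{1/2+\epsilon/4}\ge M^{1+\epsilon/4-o(1)}.$$

On the other hand, $\sum_{i\ge2}x_i(t)$ is at most the trace of the lower right $(M-1)\times(M-1)$ block of $X(t)$. By Eq. (3) with $k=1$, this trace is a supermartingale, so it is below $M^{1+\epsilon/8}$ with probability tending to one.

Thus all but $M^{-\epsilon/8+o(1)}$ of the weight of $\rho_{\mathbf m}(t)$ lies in one eigenvalue. In dimension $M$ this forces $S\to0$. Also $\operatorname{tr}X/M\to\infty$, which gives the claim about $p_t(\mathbf m)$. ∎

### C. Long times: the entropy plateau

**Theorem 3.** *Fix $0<\alpha\le\infty$. There is a constant $C$, depending only on $\alpha$ and $p$, such that the following hold for large $L$.*

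*(a) With probability at least $1-C/N$, for all records and all $t\ge1$,*

$$S^{(\alpha)}_{\mathbf m}(t)\le\log(M/t+k_*)+C.$$

*(b) There is a causal record for which, at each $t\ge1$,*

$$S^{(\alpha)}_{\mathbf m}(t)\ge\log(M/t+k_*)-C\tag{14}$$

*with probability at least $1-C/N$. Almost surely, the times at which Eq. (14) fails along this record have upper density at most $C/N$.*

There is no upper restriction on $t$. We do not claim that Eq. (14) holds at all times simultaneously.

#### 1. Upper bound

It suffices to treat $\alpha<1$. Take $\ell=2t\log D+3\log N$. Then Lemma 2 holds for all records and all times, except with probability $3N^{-2}$.

Let $j=\lceil n+k_*\rceil$ and $\sigma=j/n\ge1$. We may assume $j\le M/4$, since otherwise the bound $S^{(\alpha)}\le\log M$ suffices. We have $u^2\le Ck_*^3/n^2$, so $u/\sqrt k\le C\sigma$ for $k\ge j$. Equation (4) gives $\sum_{i\le j}\bar\Lambda_i\ge-j^2/M$. By Maclaurin's inequality and Eq. (12),

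$$\frac{\operatorname{tr}X}M\ge\Big[e_j\Big/\binom Mj\Big]^{1/j}\ge e^{-C\sigma}.$$

Combining this with Eq. (10), we obtain a constant $C'\ge1$ such that

$$\frac{x_k}{\operatorname{tr}X}\le\frac1j\,e^{\sigma(C'-k/8j)}\le\frac1j\,e^{-k/16j}\qquad\text{for }k\ge16C'j .$$

By concavity, the earlier eigenvalues contribute at most $(16C'j)^{1-\alpha}$ to $\operatorname{tr}\rho^\alpha$. The remaining ones contribute at most $(16/\alpha)j^{1-\alpha}$. This proves (a).

#### 2. Estimates for one layer

For the lower bound, we must show that an outcome chosen to optimize a first-order term does not produce a large second-order term.

**Lemma 4.** *Let $a\in\mathbb R^M$ and $c_{ij}\ge0$ be deterministic. With probability at least $1-N^{-12}$,*

$$\max_{m,i,j}|(H_m)_{ij}|\le Cr,\qquad\max_m\sum_{i,j}c_{ij}|(H_m)_{ij}|^2\le\frac2M\sum_{i,j}c_{ij}+Cr^2\max_{i,j}c_{ij},\tag{15}$$

$$\min_m\sum_ia_i(H_m)_{ii}\le-\frac r2\|a\|.\tag{16}$$

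*Proof.* We use two standard facts.

- The singular values of a $q\times M$ standard complex Gaussian matrix, $q\ge M$, lie within $C\sqrt M$ of $\sqrt q$ except with probability $2e^{-M}$ [24].
- A function on $U(N)$ that is 1-Lipschitz for the Hilbert–Schmidt norm deviates from its mean by more than $s$ with probability at most $2e^{-cNs^2}$ [25].

This time obtain $V$ from the polar decomposition $Z=V\Sigma$, whose factors are independent. By the first fact, except with probability $e^{-cM}$, we have $\|\Sigma-1\|\le CD^{-1/2}$ and $\|W_m\|\le C$ for all $m$.

On the set $\|W_m\|\le C$ we have $\|P_mV\|\le CD^{-1/2}$, so $H_m$ is a $C\sqrt D$-Lipschitz function of the unitary there. Let $\phi$ be 1-Lipschitz with $\phi(0)=0$, and extend $\phi(H_m)$ from that set with the same Lipschitz constant. This changes the mean by $o(r)$, because both functions are bounded by a power of $N$. The second fact gives

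$$|\phi(H_m)-\mathbb E\phi(H_m)|\le Cr\quad\text{except with probability }N^{-16}.\tag{17}$$

The second moments of a Haar-random projector give $\mathbb EH_m=0$ and $\mathbb E|(H_m)_{ij}|^2\le1/M$. Equation (15) follows from Eq. (17) and a union bound, on taking $\phi=|H_{ij}|$ and $\phi=(\sum c_{ij}|H_{ij}|^2/\max c_{ij})^{1/2}$.

For Eq. (16), let $\|a\|=1$ and $\hat a=\operatorname{diag}(a)$. Put

$$\eta(m)=\sum_ia_i\big(D(Z^\dagger P_mZ)_{ii}-1\big).$$

The variables $D(Z^\dagger P_mZ)_{ii}$ are independent with law $\mathrm{Gamma}(M)/M$, so the $\eta(m)$ are i.i.d. and obey Eq. (7). By Eq. (8) applied to $-\eta$, we have $\min_m\eta(m)\le-3r/4$ except with probability $\exp(-D^{1/4})$. Since $\sum_mH_m=0$,

$$\eta(m)=\operatorname{tr}(\hat aH_m)+\operatorname{tr}\big[(\Sigma\hat a\Sigma-\hat a)H_m\big]+\frac1D\sum_{m'}\eta(m').$$

The middle term is $O(rD^{-1/2})$ for all $m$, by Eq. (17) conditional on $\Sigma$. By Eq. (7) and Chernoff's bound, the last term has modulus at most $r/10$ except with probability $e^{-D}$. This proves Eq. (16). ∎

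#### 3. A trajectory that stays mixed

It suffices to prove (b) for $\alpha=\infty$. Set $k=\lfloor k_*/30\rfloor$ and define

$$f(X)=\min_{z>x_1}\Big[\log z-\frac1k\log\det(1-X/z)\Big],\qquad Q=\sum_{i\le k}\frac1{x_i},\qquad\Phi=f+\log\frac Qk .$$

The first term of $\Phi$ is a barrier above the spectrum. The second penalizes any of the top $k$ eigenvalues that falls behind.

At the minimizing $z$, both

$$w_i=\frac{x_i}{k(z-x_i)}\qquad\text{and}\qquad v_i=\frac{\mathbf 1_{i\le k}}{x_iQ}$$

are probability vectors. Since $-\log(1-x_i/z)=\log(1+kw_i)$, it follows that

$$\log z\le f\le\log z+1,\qquad x_1<z\le x_1+\operatorname{tr}X/k.\tag{18}$$

Together with $\operatorname{tr}X\ge k^2/Q$, this gives

$$S^{(\infty)}\ge\log k-\Phi.\tag{19}$$

Our task is therefore to keep $\Phi$ bounded.

*The initial stage.* Follow a fixed record until $t_1=\lceil M/k_*\rceil$. Apply Lemma 2 with $\ell=3\log N$ at every $t\le t_1$. The total failure probability is at most $3/N$, and $u=o(1)$ throughout. Equations (10) and (12), with index one, give $x_1\le10t$ and $\operatorname{tr}X\ge M/2$. This proves Eq. (14) for $t\le t_1$.

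At time $t_1$, Lemma 3 gives $\operatorname{tr}X\le2M$ and $\mu((c,\infty))\ge1/2$ for some constant $c>0$. Since $x_1\le10t_1$, at least $M/20t_1\ge k$ eigenvalues exceed $ct_1$. By Eq. (18), $\Phi(t_1)\le C_1$ for a constant $C_1$, which we take to be at least 5.

*One controlled step.* For $t\ge t_1$, work in the ordered eigenbasis of $X(t)$, put $a=w-v$, and choose the outcome that minimizes $\sum_ia_i(H_m)_{ii}$. Call the step *good* if the conclusions of Lemma 4 hold for this $a$ and for

$$c_{ij}=kw_iw_j+2v_i\mathbf 1_{j\le k}.$$

Let $H=H_m$ for the chosen outcome, and write $X'=X^{1/2}(1+H)X^{1/2}$. Then

$$z-X'=(z-X)^{1/2}(1-J)(z-X)^{1/2},\qquad J_{ij}=k\sqrt{w_iw_j}\,H_{ij}.$$

On a good step, $\|J\|$ and $\|H^{[k]}\|$ are at most $Ckr=o(1)$. Keeping the same $z$ in the definition of $f$ gives

$$f(X')-f(X)\le-\tfrac1k\log\det(1-J)\le\tfrac1k(\operatorname{tr}J+\operatorname{tr}J^2).$$

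By Cauchy interlacing, $Q'\le\operatorname{tr}[(X'^{[k]})^{-1}]$. Using $(1+h)^{-1}\le1-h+2h^2$ for $|h|\le\frac12$, we find

$$\frac{Q'}Q\le1-\sum_iv_iH_{ii}+2\sum_{i,j\le k}v_i|H_{ij}|^2 .$$

Now $\sum c_{ij}=3k$ and $\max c_{ij}\le k\|w\|+2$. Combining the last two displays with Lemma 4,

$$\Phi'-\Phi\le\sum_ia_iH_{ii}+\sum_{i,j}c_{ij}|H_{ij}|^2\le-\frac r2\|a\|+\frac{6k}M+Cr^2(k\|w\|+2).\tag{20}$$

If $\Phi<4$, this gives $\Phi'\le5$. If $\Phi\ge4$, the vectors $w$ and $v$ have small overlap. Indeed, by Eq. (18),

$$\langle w,v\rangle=\frac1{kQz}\sum_{i\le k}(1+kw_i)\le\frac2{Qz}\le\frac{2e^{1-\Phi}}k\le\frac1{8k}.$$

Since $\|v\|^2\ge1/k$, we obtain $\|a\|\ge\max(\|w\|,\frac1{2\sqrt k})$. The last term of Eq. (20) is then $o(r\|a\|)$. By Eq. (2) and our choice of $k$,

$$\Phi'-\Phi\le-\frac r{5\sqrt k}+\frac{6k}M\le-\delta,\qquad\delta=\frac kM .$$

*Bad steps.* We always have $X'\le DX$, and hence $f(X')\le f(X)+\log D$. Interlacing then gives

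$$e^{\Phi'-\Phi}\le D\sum_m\operatorname{tr}\big[(W_m^{[k]})^{-1}\big].$$

Each diagonal entry of $(W_m^{[k]})^{-1}$ has the law of $e^{-\xi_k}$, whose $L^2$ norm is at most 2. The right-hand side therefore has $L^2$ norm at most $2D^2k\le2N^2$.

Set $b_t=(\Phi'-\Phi)_++\delta$ on a bad step and $b_t=0$ on a good one. Cauchy–Schwarz gives $\mathbb E[e^{b_t}|\text{past}]\le1+3N^{-4}$.

*Iteration.* In all cases, $\zeta_t=(\Phi(t)-C_1)_+$ satisfies

$$\zeta_{t+1}\le(\zeta_t-\delta)_++b_t.\tag{21}$$

Consequently,

$$\mathbb E[e^{\zeta_{t+1}}-1\,|\,\text{past}]\le(1+3N^{-4})e^{-\delta}(e^{\zeta_t}-1)+3N^{-4}.$$

Since $\delta\ge1/N$, conditional on $\zeta_{t_1}=0$ we have $\mathbb E[e^{\zeta_t}-1]\le CN^{-3}$ for every $t\ge t_1$. Markov's inequality and Eq. (19) prove Eq. (14).

Finally, summing Eq. (21) gives

$$\delta\cdot\#\{t_1\le t<t':\zeta_t>1\}\le\zeta_{t_1}+\sum_{t_1\le t<t'}b_t .$$

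The $b_t$ have conditional means at most $3N^{-4}$ and bounded conditional variances. By the strong law for martingales, the times with $\zeta_t>1$ almost surely have upper density at most $3N^{-3}$. This completes the proof of Theorem 3. ∎

### D. Very long times: the sharp constant

If we let $t\to\infty$ before $L\to\infty$, we can also determine the additive constant for the largest recurring entropy.

**Theorem 4.** *Fix $0<\epsilon\le1/10$ and let $L$ be large. For almost every circuit:*

*(a) along every record, each limit point of the spectrum of $\rho_{\mathbf m}(t)$ has at most $(1+\epsilon)k_*$ nonzero entries;*

*(b) along some causal record, the uniform distribution on $\lfloor(1-\epsilon)k_*\rfloor$ states is a limit point of the spectrum.*

*Consequently, almost surely and for all $0<\alpha\le\infty$,*

$$\sup_{\mathbf m}\,\limsup_{t\to\infty}S^{(\alpha)}_{\mathbf m}(t)=\frac13\log(24M\log D)+o(1).\tag{22}$$

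*Proof.* (a) Let $k=\lceil(1+\epsilon)k_*\rceil$. A limit point with at least $k$ nonzero entries would keep $\log(x_1/x_k)$ bounded along a subsequence. Then $y(t)/t$ would approach the line of constant vectors. By Eq. (9), $d_k>(1+\epsilon)r$, so this contradicts Theorem 1(a).

(b) Now let $k=\lfloor(1-\epsilon)k_*\rfloor$, hold $L$ fixed, and write

$$\mathcal T_t=\begin{pmatrix}\mathsf A_t&\mathsf B_t\\0&\mathsf C_t\end{pmatrix},\qquad\mathsf G_t=\frac{\mathsf A_t^\dagger\mathsf A_t}{\det(\mathsf A_t^\dagger\mathsf A_t)^{1/k}},$$

with $\mathsf A_t$ of size $k\times k$. Let $g=g_t$ be the decreasing vector of logarithms of the eigenvalues of $\mathsf G_t$. Its entries sum to zero. We first make $\mathsf G_t$ recurrent, and then show that it controls the spectrum of $\rho_{\mathbf m}(t)$.

*The rule.* We have $\mathsf A_{t+1}^\dagger\mathsf A_{t+1}=\mathsf A_t^\dagger W_m^{[k]}\mathsf A_t$. Express the matrices $W_m^{[k]}$ in the basis of left singular vectors of $\mathsf A_t$, and define $\xi(m)\in\mathbb R^k$ in that basis. This does not change their joint conditional law. The spectrum of $\mathsf G_{t+1}$ is then proportional to that of $e^{g/2}W_m^{[k]}e^{g/2}$.

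Fix a large radius $R$. If $\|g\|\le R$, choose $m=1$. Otherwise put $a=g/\|g\|$ and choose $m$ to minimize $\langle a,\xi(m)\rangle$. Since $a$ is orthogonal to the constant vectors, $\langle a,\bar\Lambda\rangle\le d_k\le(1-\epsilon)r$. Lemma 1 gives

$$\mathbb E\min_m\langle a,\xi(m)\rangle\le-\epsilon r/2.\tag{23}$$

*Recurrence.* Fix a positive $k\times k$ matrix $W$, with associated vector $\xi$, and let $g'$ be the updated value of $g$. We claim that

$$\|g'\|-\|g\|-\langle a,\xi\rangle\to0\quad\text{uniformly as }\|g\|\to\infty.\tag{24}$$

To see this, let $h$ list the logarithms of the eigenvalues of $e^{g/2}We^{g/2}$ in decreasing order. The min-max principle gives $|h_i-g_i|\le\|\log W\|$. Since $g'$ is the projection of $h$ orthogonal to the constants, $\|g'\|-\|g\|=\langle a,h-g\rangle+o(1)$. Summation by parts gives

$$\langle a,h-g-\xi\rangle=\sum_{j<k}\frac{g_j-g_{j+1}}{\|g\|}\Big[\sum_{i\le j}(h_i-g_i)-\log\det W^{[j]}\Big].$$

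Each bracket is bounded. It also tends to zero as $g_j-g_{j+1}\to\infty$, because the $j$th exterior power of $e^{g/2}$, divided by its norm, then tends to the projector onto the wedge product of the first $j$ basis vectors. If instead $g_j-g_{j+1}\le\|g\|^{1/2}$, the prefactor tends to zero. This proves Eq. (24).

Both $\|g'\|-\|g\|$ and $\langle a,\xi\rangle$ are bounded in modulus by $\sqrt k\sum_m\|\log W_m^{[k]}\|$, which is square integrable. By dominated convergence and Eq. (23), we can choose $R$ so that $\|g_t\|$ has conditional drift at most $-\epsilon r/4$ whenever it exceeds $R$. The strong law for martingales then shows that $\|g_t\|\le R$ infinitely often. Applied from the most recent such time, it also gives $\|g_t\|=o(t)$.

At each of these times, $\mathsf G_{t+1}$ is distributed as a multiple of $\mathsf G_t^{1/2}W_1^{[k]}\mathsf G_t^{1/2}$. The matrix $W_1^{[k]}$ has a matrix beta law, with positive density on $0<W<D$. By compactness, the conditional probability that $\mathsf G_{t+1}$ lies in any given nonempty open set is bounded below. Apply the conditional Borel–Cantelli lemma to a countable base of open sets. It follows that, almost surely, every positive matrix of determinant one is a limit point of $\mathsf G_t$.

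*The remaining states.* Apply Lemma 1 in the direction $-(1,\dots,1)/\sqrt k$. Whichever outcome is chosen, the conditional mean increment of $k^{-1}\log\det(\mathsf A_t^\dagger\mathsf A_t)$ is at least

$$\frac1k\sum_{i\le k}\bar\Lambda_i-(1+o(1))\frac r{\sqrt k}=-\frac kM\Big(\frac12+\frac{(1-\epsilon)^{-3/2}}{\sqrt{12}}+o(1)\Big)\ge-\frac{0.9\,k}M .$$

Since $\|g_t\|=o(t)$, the strong law gives

$$\limsup_{t\to\infty}t^{-1}\log\|\mathsf A_t^{-1}\|^2\le0.9\,k/M .$$

Our rule uses only $V_1$, so Eq. (3), Markov's inequality and the Borel–Cantelli lemma give

$$\limsup_{t\to\infty}t^{-1}\log\|\mathsf C_t\|^2\le-k/\tau .$$

Thus $\|\mathsf A_t^{-1}\|\|\mathsf C_t\|$ decays exponentially. Block multiplication and $\|T_t\|\le\sqrt D$ give

$$\|\mathsf A_t^{-1}\mathsf B_t-\mathsf A_{t-1}^{-1}\mathsf B_{t-1}\|\le\sqrt D\,\|\mathsf A_t^{-1}\|\,\|\mathsf C_{t-1}\|,$$

so $\mathsf A_t^{-1}\mathsf B_t$ converges to a matrix $\Gamma$.

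Up to an error tending to zero, the spectrum of $\rho_{\mathbf m}(t)$ is therefore the normalized spectrum of $\mathsf G_t(1+\Gamma\Gamma^\dagger)$, padded with zeros. Choose a subsequence along which $\mathsf G_t$ tends to a multiple of $(1+\Gamma\Gamma^\dagger)^{-1}$. Along it, the spectrum tends to the uniform distribution on $k$ states.

Equation (22) follows from (a) and (b), since $S^{(\alpha)}$ is continuous in the spectrum for $\alpha>0$. ∎

## IV. Conclusion

We have determined the extremes of purification among the trajectories of one monitored Haar-random quantum dot. The similarity between trajectories proposed in Ref. [4] holds for every record, at the level of von Neumann entropies and Born probabilities, until the time $t_*$. It then fails abruptly, as a single singular value separates from the rest along the fastest trajectories. The slowest trajectories retain an entropy $\frac13(1-p)L\log2+\frac13\log L+O(1)$ for all but an exponentially small fraction of the time.

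These statements are consistent with purification with Born probability one [2,10–12], which allows a null set of exceptional records. Our results show how much entropy such records can carry. They do not give an efficient way to realize those records, which would require post-selection.

Several questions remain open. We have not determined the $O(1)$ term in Theorem 3 at finite times, or the width of the window around $t_*$. Our constructions use $D\to\infty$ to make a choice one layer at a time asymptotically optimal, so a circuit with a bounded number of measured qubits would need a different argument. We also make no claim about spatially local circuits. There the purification time can be sensitive to rare events [5], and it would be interesting to know whether the exponents $1/2$ and $1/3$ survive.
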